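# Returns or Values? Information Aggregation and the Target of a Chow–Liu Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ellis, Piccione and Zhang (2026) show that the price fails to aggregate information in a Gaussian asset market whose traders fit a Chow–Liu tree to the asset's value $v$. We ask what happens if some fit it to the return $v-p$. We study linear equilibria in which each trader predicts $v-\theta p$ for one of finitely many $\theta$. With one asset and at least two information types, the price becomes informationally efficient as supply noise vanishes if and only if a positive share of every type predicts the return. In that case, for small noise, the equilibrium price is unique and equals a lasso forecast of the value plus supply noise. If everyone predicts returns, order-one trees aggregate information with any number of assets and any nondegenerate Gaussian information structure.

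## 1. Introduction

Before a trader can run a learning algorithm, she must tell it what to predict. She might use an asset's payoff. She might instead use its return, as is customary in empirical work (e.g., Gu, Kelly and Xiu, 2020). She observes the price, so the two datasets contain the same information, and a Bayesian would treat them identically. An algorithm that keeps only a few statistical relationships need not. This paper asks whether the choice of target affects what the market learns.

We work in the model of Ellis, Piccione and Zhang (2026, henceforth EPZ), where traders in the market of Hellwig (1980) form beliefs with a Chow and Liu (1968) tree (CLT). EPZ prove that the informativeness of the price stays bounded away from the Bayesian limit, however small the supply noise $\sigma_u$. Their traders predict the value. We keep the algorithm, preferences and equilibrium concept, and let each trader predict $v-\theta p$, with $\theta$ drawn from a finite set. EPZ is the case $\theta=0$, and $\theta=1$ is the return.

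Section 2 establishes the property that drives the results. In a one-asset market, a CLT trader never loses money in expectation against a Gaussian price, whatever her target. If she predicts the return, her expected profit also bounds the return's covariance with *every* variable she observes, including those she does not trade on.

Section 3 describes the market and Section 4 analyzes its linear equilibria. An equilibrium always exists. With at least two information types, the price is approximately efficient exactly when every type contains some traders who predict the return. Their share can be arbitrarily small, and no other $\theta$ can replace them.

When that condition holds and noise is small, we solve for the price. It is unique, and its signal component is exactly a lasso regression (Tibshirani, 1996) of the value on all signals in the economy. No trader runs this regression. Each conditions on a single variable, and the numbers who follow each signal adjust until market clearing delivers the lasso coefficients. The information loss is of order $\sigma_u^{2/3}$, and we find the constant.

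Section 5 shows that, in EPZ's symmetric example, return prediction recovers the Bayesian rates of convergence in both the noise and the number of traders. It then computes the limiting loss when everyone uses the same target close to the return. Finally, it takes up the question with which EPZ close: whether an algorithm of limited complexity can keep up with a market that generates many prices. If all traders predict returns, order-one trees suffice for any number of assets.

The closest work is EPZ, and the negative half of Theorem 2 extends their argument. Eliaz, Spiegler and Weiss (2021) show how far a misspecified graph can distort estimated correlations, and Spiegler (2020) studies when it leaves forecasts unbiased on average. Our Lemma 1 concerns profit, and it relies on the tree being optimal. Branch and Evans (2010) study asset markets in which the shares of traders using different underparameterized predictors are determined in equilibrium. Shimao (2026) shows that more capable algorithms can crowd private information out of prices.

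We also borrow two ideas from machine learning. First, a forecast whose error is nearly orthogonal to each feature and to the forecast itself is nearly optimal (Gopalan, Kim, Singhal and Zhao, 2022). Kearns, Roth and Ryu (2025) use this to obtain aggregation among least-squares learners in a network, and our inequality (8) is a version of it. Second, the lasso equalizes the residual's absolute correlations with all selected regressors (Efron, Hastie, Johnstone and Tibshirani, 2004). Storkey (2011) develops the broader view of markets as devices for combining models. Here the orthogonality and the penalty both come from market clearing among misspecified traders.

## 2. Chow–Liu trees and targets

All variables are jointly normal with mean zero. Write $\langle X,Y\rangle=E[XY]$, let $\|X\|$ be the standard deviation, and put $\tilde X=X/\|X\|$. Correlation is denoted by $\rho$.

A CLT is a tree-structured approximation that minimizes Kullback–Leibler divergence from the true distribution. For normal variables, it is a maximum spanning tree for the weights $|\rho|$ (Chow and Liu, 1968; EPZ, Lemma 1). An optimal forest differs from such a tree only by edges of zero correlation, which affect no belief. We use two standard properties.

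- **Path property.** Every edge on the tree path between $z$ and $z'$ has weight at least $|\rho(z,z')|$. Otherwise, exchanging that edge for $\{z,z'\}$ would improve the tree.
- **Cut property.** For any split of the nodes into two sets, the tree contains a heaviest edge across the split. This follows from the path property.

Consider a trader with CARA risk tolerance $r$ who observes signals $s_1,\dots,s_J$ and a price $p$, all nonzero. Assume $\operatorname{Var}(v|s,p)>0$. A trader with *target* $\theta$ fits a CLT to
$$(y,s_1,\dots,s_J,p),\qquad y=v-\theta p.$$
She is *return-trained* if $\theta=1$. She knows that a unit of the asset earns $y-(1-\theta)p$.

Let $N$ be the set of neighbors of $y$, let $\rho_z=\rho(y,z)$, and let $z_1\in N$ be the first node on the path from $y$ to $p$. The tree treats the nodes in $N$ as independent given $y$. Her posterior precision $\tau$ and mean $m$ for $y$ therefore satisfy
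$$\tau=\frac1{\|y\|^2}\Big(1+\sum_{z\in N}\frac{\rho_z^2}{1-\rho_z^2}\Big),\qquad \tau m=\sum_{z\in N}\frac{E[y|z]}{\operatorname{Var}(y|z)}.$$
Her demand $x=r\tau\,(m-(1-\theta)p)$ can be written as
$$\frac xr=\frac{E[y|z_1]-(1-\theta)p}{\operatorname{Var}(y|z_1)}+\sum_{z\in N\setminus\{z_1\}}\frac{E[y|z]-\rho_z^2(1-\theta)p}{\operatorname{Var}(y|z)}.\tag{1}$$

Define
$$W=\operatorname{Var}(v|p),\qquad b=\|E[v|p]-p\|=|\langle v-p,\tilde p\rangle|.$$
When $z_1=p$, the first term in (1) equals $(E[v|p]-p)/W$ for every $\theta$.

**Lemma 1.** *Let $\lambda=\max|\langle y,\tilde z\rangle|$ over $z\in\{s_1,\dots,s_J,p\}$. For every target and every CLT, expected profit under the true distribution satisfies*
$$E[x(v-p)]\ \ge\ \frac rW\max\Big\{\big(\lambda-|1-\theta|\,\|p\|\big)_+^2,\ \frac{b^2}{2}\Big\}.$$

The price need not be an equilibrium price. The trader may double count signals or fail to learn from the price, but the path property gives every term in (1) a nonnegative expected profit. The lemma makes no claim about expected utility, since she may still take too much risk.

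## 3. Asset market model

The economy is that of EPZ. The asset pays $v\sim N(0,\sigma_v^2)$. There are $I$ types, each of unit mass. Type $i$ has risk tolerance $r^i>0$ and observes the price and $s^i_j=v+\epsilon^i_j$ for $j=1,\dots,J$. The vector $\epsilon^i$ has a positive definite covariance matrix $\Sigma^i$. Supply is $u\sim N(0,\sigma_u^2)$ with $\sigma_u>0$. The variables $v,\epsilon^1,\dots,\epsilon^I,u$ are independent.

The new primitive is a finite set of targets, together with the share $m^i(\theta)$ of type $i$ that uses each one.

**Definition 1.** A *CLT equilibrium* is a price $p$, linear in the signals and $u$, and a distribution over trees for each type and target, such that:

1. every tree used by type $i$ with target $\theta$ is a CLT for $(v-\theta p,s^i,p)$;
2. demands are given by (1);
3. aggregate demand equals $u$ in every state.

Allowing an intercept in the price would change nothing. Trees preserve means, so mean demand is $r\tau E[v-p]$, and market clearing forces $E[p]=0$.

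Let $s$ collect all signals, and write the full-information forecast as
$$f=E[v|s]=\sum_{i,j}\beta^i_j\tilde s^i_j,\qquad V=\operatorname{Var}(v|s),\qquad A_i=\sum_j|\beta^i_j|,\qquad A=\sum_iA_i.$$
Each $A_i$ is positive, because the weights on $s^i$ are proportional to $(\Sigma^i)^{-1}\mathbf 1$. The *information loss* is
$$L=W-V=\sigma_v^2\big(\rho(v,f)^2-\rho(v,p)^2\big).$$
Since $v-f$ is independent of $(s,u)$, we have $L=\|f-E[v|p]\|^2\le\|f\|^2$ and
$$\|p-f\|^2=L+b^2.\tag{2}$$
The market is *approximately efficient* if $L\to0$ uniformly over equilibria as $\sigma_u\to0$.

Call the return-trained traders of type $i$ *group $i$*, and call all other traders *group $0$*. Let $\kappa_i$ be the total risk tolerance of group $i$, so that $\kappa_i=m^i(1)r^i$ for $i\ge1$. Put $\bar r=\sum_ir^i$ and $A_0=0$. When $\kappa_1,\dots,\kappa_I>0$, define
$$\Lambda=\min_{\omega\ge0,\ \sum\omega_i=1}\ \sum_i\frac{(A_i+\omega_i\|f\|)^2}{\kappa_i}.\tag{3}$$
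The sums in (3) run over groups, and group $0$ is omitted if it is empty.

## 4. Analysis

We first establish existence, then determine when information is aggregated, and finally solve for the price.

### 4.1. Existence

**Theorem 1.** *A CLT equilibrium exists for all parameters and all target shares.*

EPZ compute the price generated by each distribution of trees and take a fixed point in distributions. With $\theta\neq0$, the target itself moves with the price. We therefore take a fixed point in the space of prices. Lemma 1 supplies the boundary condition: at a price far from $f$, traders would earn more than the suppliers of the asset could lose.

### 4.2. Equilibrium information

**Theorem 2.** *Fix all parameters other than $\sigma_u$.*

*(a) If $m^i(1)>0$ for every $i$, then for every $\sigma_u$, every CLT equilibrium satisfies*
$$\sqrt L\ \le\ \|p-f\|\ \le\ (2\sigma_uW\Lambda)^{1/3}+\frac{2\sigma_uW}{\bar r},\qquad W\le\sigma_v^2.\tag{4}$$
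*If everyone is return-trained, both factors of $2$ can be dropped.*

*(b) If $I>1$ and $m^i(1)=0$ for some $i$, there is $\delta>0$ such that $L\ge\delta$ for every $\sigma_u$ and every CLT equilibrium.*

*Hence, for $I>1$, the market is approximately efficient if and only if every type has a positive share of return-trained traders.*

To see why the return is special, suppose that $p$ is close to $f$. Then $y$ is close to $(v-f)+(1-\theta)f$. If $\theta\ne1$, the price predicts $y$ better than any signal does, and it displaces the signals as neighbors of $y$. This is EPZ's mechanism. If $\theta=1$, the price has no such advantage, and the tree attaches $y$ to whichever variable best predicts the pricing error.

Part (a) makes this reasoning global. Traders' total expected profit equals the suppliers' expected loss, which vanishes with $\sigma_u$. By Lemma 1 no trader loses money, so the return-trained traders must earn little. By the same lemma, the pricing error is then nearly uncorrelated with every signal and with the price, which forces $p$ to be near $f$.

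In EPZ's own equilibrium, changing one's target is profitable.

**Corollary 1.** *Let $I>1$ and let everyone use $\theta=0$. Total expected profit tends to zero with $\sigma_u$. Yet there is $c>0$, independent of $\sigma_u$, such that in every equilibrium an individual trader of some type would earn expected profit at least $c$ by switching to $\theta=1$.*

### 4.3. Equilibrium price

**Theorem 3.** *Let $I>1$ and $m^i(1)>0$ for every $i$. For all sufficiently small $\sigma_u$, the equilibrium price is unique. It has the form $p=a\cdot\tilde s-n\tilde u$ with $n>0$, where*
$$a=\arg\min_{a'}\ \frac12E\big[(v-a'\cdot\tilde s)^2\big]+\sum_{i=1}^I\lambda_i\sum_j|a'^{\,i}_j|\tag{5}$$
*for penalties $\lambda_i$ of exact order $\sigma_u^{2/3}$. Each trader's demand depends on a single variable. Within type $i$, the mass of traders who use $s^i_j$ is proportional to $|a^i_j|$. Moreover,*
$$L=(\sigma_uV\Lambda)^{2/3}+O(\sigma_u^{4/3}),$$
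*and $\|p-f\|^2$ has the same expansion.*

A return-trained trader uses a signal only if its absolute correlation with the return is the largest available to her. Market clearing gives the signal a weight in the price with the same sign as that correlation. These are the first-order conditions of (5).

Traders who use the price itself trade against it. The weights $\omega$ in (3) divide this role among the groups. When everyone is return-trained, the theorem also shows that the leading constant in Theorem 2(a) is sharp.

## 5. Examples and extensions

### 5.1. Aggregation across signals

Let $I>1$ and $J=1$, with common risk tolerance $r$ and common error variance $\sigma_\varepsilon^2$. Put $\gamma=\sigma_v^2/(I\sigma_v^2+\sigma_\varepsilon^2)$, so that $f=\gamma\sum_is^i$ and $V=\gamma\sigma_\varepsilon^2$. If everyone is return-trained, then
$$\Lambda=\frac{\gamma^2I}{r}\Big(\sqrt{\sigma_v^2+\sigma_\varepsilon^2}+\sqrt{\sigma_v^2+\sigma_\varepsilon^2/I}\Big)^2.$$

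For comparison, consider Bayesian traders (Kyle, 1989, Theorem 6.1, as stated in EPZ, Section 5.1.1). Their price is proportional to the average signal plus independent noise with standard deviation $\sigma_\varepsilon^2\sigma_u/(Ir(1-\varphi))$, where
$$\frac{\varphi}{(1-\varphi)^3}=\frac{r^2(I-1)}{\sigma_u^2\sigma_\varepsilon^2}.$$
Letting $\sigma_u\to0$ gives a loss asymptotic to $(\sigma_uV\Lambda^h)^{2/3}$, with $\Lambda^h=\gamma^2(I-1)\sigma_\varepsilon^2/r$. To first order, the return-trained market is thus as informative as a Bayesian market whose risk tolerance is scaled by $\Lambda^h/\Lambda$.

EPZ also fix $\sigma_u$ and let $I$ grow. Their Corollary 2 finds a loss of order $I^{-1}$ with CLT traders and $I^{-4/3}$ with Bayesians. This difference also disappears.

**Corollary 2.** *In the symmetric economy, fix $\sigma_u$ and let a fixed positive share of each type be return-trained. Then $L=O(I^{-4/3})$, uniformly over equilibria.*

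### 5.2. Targets close to the return

Although only $\theta=1$ yields efficiency, a small departure from it causes only a small loss.

**Theorem 4.** *Let $I>1$. There is $\eta\in(0,1)$, depending on the economy, with the following property. If everyone uses the same target $\theta$ and $|1-\theta|<\eta$, then along any sequence of equilibria with $\sigma_u\to0$, the quantity $\sigma_v|\rho(v,p)|$ converges to the positive root $\sigma$ of*
$$\theta\sigma^2+|1-\theta|A\sigma=\|f\|^2.$$

The limiting loss $\|f\|^2-\sigma^2$ is therefore
$$|1-\theta|\,\|f\|\,\big(A+\operatorname{sign}(\theta-1)\|f\|\big)+O\big((1-\theta)^2\big).$$
Since $A>\|f\|$, it grows linearly on both sides of $\theta=1$.

### 5.3. Aggregation with many assets

Now let there be $M$ assets, in the spirit of Admati (1985). Let $(v_1,\dots,v_M,s^1,\dots,s^I)$ be any centered normal vector with positive definite covariance. Supply is an independent centered normal vector with positive definite covariance, and $\sigma_u^2=\sum_k\operatorname{Var}(u_k)$.

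Each trader fits one order-one CLT to her signals, all $M$ prices and all $M$ returns $v_k-p_k$. She holds the portfolio that is optimal under that tree, and equilibrium is otherwise as in Definition 1. Let $f_k=E[v_k|s]$, and compute $\Lambda_k$ from $f_k$ by (3).

**Theorem 5.** *In this economy a CLT equilibrium exists. With $\Lambda=\sum_k\Lambda_k$ and $W=\sum_k\operatorname{Var}(v_k|p_k)\le\sum_k\operatorname{Var}(v_k)$, every equilibrium satisfies*
$$\Big(\sum_k\|p_k-f_k\|^2\Big)^{1/2}\le(\sigma_uW\Lambda)^{1/3}+\frac{\sigma_uW}{\bar r}.$$

A tree may omit almost all relationships among the assets. By the cut property, it still contains the strongest link between any return and any observed variable, and that one edge is enough.

## 6. Conclusion

Two markets with the same information and the same algorithm can differ in whether they aggregate information, solely because of what the algorithm is asked to predict. In EPZ's economy, subtracting the price from the target of a few traders of each type restores approximate efficiency.

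The results concern linear equilibria of Gaussian economies, with trees fitted to the population distribution and targets taken as given. We prove uniqueness only for one asset and small noise, and we treat mixed targets only for one asset. It remains open whether a small return-trained minority suffices with many assets.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $q=(1-\theta)p/\|y\|$ and $t=\|q\|$, so that $v-p=\|y\|(\tilde y-q)$. Write $\rho_1=\rho_{z_1}$. By (1),
$$\frac{E[x(v-p)]}r=\frac{\langle\rho_1\tilde z_1-q,\ \tilde y-q\rangle}{1-\rho_1^2}+\sum_{z\in N\setminus\{z_1\}}\frac{\langle\rho_z\tilde z-\rho_z^2q,\ \tilde y-q\rangle}{1-\rho_z^2}.\tag{6}$$

The path property gives $|\rho(y,p)|\le|\rho_1|$. The first numerator is therefore
$$\rho_1^2-\rho_1\langle\tilde z_1,q\rangle-\langle q,\tilde y\rangle+t^2\ \ge\ (|\rho_1|-t)^2.$$
For $z\ne z_1$, the edge $\{y,z\}$ lies on the path from $z$ to $p$, so $|\rho(z,p)|\le|\rho_z|$. The corresponding numerator is
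$$\rho_z^2-\rho_z\langle\tilde z,q\rangle-\rho_z^2\langle q,\tilde y\rangle+\rho_z^2t^2\ \ge\ \rho_z^2(1-t)^2\ \ge\ (|\rho_z|-t)_+^2.$$
Every term of (6) is thus nonnegative. By the cut property, some neighbor $z$ has $|\rho_z|=\lambda/\|y\|$. For this neighbor, $\|y\|^2(1-\rho_z^2)\le\operatorname{Var}(y|p)=W$. Its term gives the first bound.

For the second bound, apply $2\langle X,Y\rangle\ge\|Y\|^2-\|X-Y\|^2$ to the first numerator. Since $\|\rho_1\tilde z_1-\tilde y\|^2=1-\rho_1^2$, the first term of (6) is at least
$$\frac12\Big(\frac{\|v-p\|^2}{\operatorname{Var}(y|z_1)}-1\Big)\ \ge\ \frac12\Big(\frac{W+b^2}{W}-1\Big)=\frac{b^2}{2W}.\qquad\blacksquare$$

### A.2. Preliminaries

Let $H$ be the span of the signals and $\tilde u$. We hold this space fixed as $\sigma_u$ varies. Write $d=\|p-f\|$.

**Market clearing.** By (1), aggregate demand has the form $g\cdot\tilde s-hp$. In equilibrium it equals $u$, so $h\neq0$ and $p=(g\cdot\tilde s-u)/h$. Total expected profit is $\Pi=\langle u,v-p\rangle=\sigma_u^2/h$, so $h>0$ by Lemma 1. Hence
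$$p=a\cdot\tilde s-n\tilde u,\qquad n=\frac{\sigma_u}h>0,\qquad g=\frac{\sigma_u}{n}a,\qquad \Pi=\sigma_un\le\sigma_ud.\tag{7}$$

Lemma 1 and (2) give $\bar rb^2\le2\sigma_v^2\sigma_u(\|f\|^2+b^2)^{1/2}$. Therefore, for any target shares, $b\to0$ and $\Pi\to0$ uniformly over equilibria as $\sigma_u\to0$.

**A bound on the loss.** Fix any $\theta$, let $y=v-\theta p$, and let $\lambda_i$ be the quantity in Lemma 1 for type $i$. The variable $f-E[v|p]$ is orthogonal to both $p$ and $v-f$. Also, $E[v|p]$ is a multiple of $p$ with norm at most $\|f\|$. Thus
$$L=\langle y,\ f-E[v|p]\rangle\ \le\ \sum_{i=1}^I\lambda_iA_i+\|f\|\,|\langle y,\tilde p\rangle|.\tag{8}$$

**Lemma 2.** *Let $I>1$ and $k\in\mathbb R$. Suppose $y$ is close enough to $v-kf$ and $\tilde p$ is close enough to $\pm\tilde f$. Then $y$ has exactly one neighbor in every CLT. If $k\ne1$, that neighbor is $p$.*

*Proof.* Every signal $z$ satisfies $0<\rho(f,z)<1$, because $\langle f,z\rangle=\sigma_v^2$ and $f$ loads on at least two signals.

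Suppose $k=1$. Then every $|\rho_z|$ is near zero, while $|\rho(z,p)|$ is bounded away from zero. A neighbor $z\ne z_1$ would violate the path property.

Suppose $k\ne1$. At $y=v-kf$, every signal satisfies $\rho(y,z)=\rho(y,f)\rho(f,z)$, and $0<|\rho(y,f)|<1$. So nearby,
$$|\rho(y,z)|<\min\{|\rho(y,p)|,\ |\rho(z,p)|\}.$$
An edge $\{y,z\}$ would lie on the path from $p$ to $y$ or on the path from $p$ to $z$. Either contradicts the path property. $\blacksquare$

### A.3. Proof of Theorem 1

We use the excess-demand argument of Debreu (1956), with an adjustment at $p=0$.

Take $p\in H$ and a unit vector $e\in H$ with $p=\|p\|e$. Compute trees and demands with $e$ as the price node, leaving the terms $(1-\theta)p$ in (1) unchanged. This alters nothing when $p\ne0$. For each tree, demand is continuous in $(p,e)$, because $\operatorname{Var}(y|z)\ge V>0$. The set of $(p,e)$ at which a given tree is maximal is closed.

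Let $X(p)\subset H$ be the convex hull of the aggregate demands obtained from all admissible $e$ and all distributions over maximal trees. Then $X$ is upper hemicontinuous with nonempty, compact, convex values.

Let $B$ be the closed ball of radius $T>\|f\|$ around $f$. Let $C$ be a compact convex set containing $X(p)-u$ for all $p\in B$. By Kakutani's theorem, the correspondence
$$(p,\xi)\mapsto\Big(\arg\max_{p'\in B}\langle\xi,p'\rangle\Big)\times\big(X(p)-u\big)$$
has a fixed point $(p,\xi)$ in $B\times C$.

Suppose $\xi\ne0$. Then $p-f=T\xi/\|\xi\|$, so $p\ne0$ and $\langle\xi,f-p\rangle<0$. But $\langle x,f-p\rangle=\langle x,v-p\rangle$ for all $x\in H$. Lemma 1 and (2) then give
$$\langle\xi,f-p\rangle\ge\frac{\bar r\,(T^2-\|f\|^2)}{2\sigma_v^2}-\sigma_uT,$$
which is positive for large $T$. For such $T$ we conclude that $\xi=0$, that is, $u\in X(p)$.

It remains to exclude $p=0$. There $y=v$, and each demand is $x=r\sum_{z\in N}E[v|z]/\operatorname{Var}(v|z)$. Thus $\langle x,v\rangle=r\sum_{z\in N}\rho_z^2/(1-\rho_z^2)$, which is positive unless $x=0$. Since $\langle u,v\rangle=0$ and $u\ne0$, no nonnegative combination of such demands equals $u$. Hence $p\ne0$ and $e=\tilde p$, so $p$ is an equilibrium price. $\blacksquare$

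### A.4. Proof of Theorem 2

**(a)** Define $\lambda_1,\dots,\lambda_I$ using $y=v-p$, and put $\lambda_0=b$. Then $\lambda_0\le\lambda_i$ for all $i$. Let $Q=\sum_i\kappa_i\lambda_i^2$, summed over groups. Lemma 1 and (7) give $Q\le Kd$ with $K=2\sigma_uW$. If group $0$ is empty, we may take $K=\sigma_uW$.

Let $\omega$ solve (3). By (8) and Cauchy–Schwarz,
$$L\le\sum_i\lambda_i(A_i+\omega_i\|f\|)\le\sqrt{\Lambda Q}.$$
Also $b^2\le Q/\bar r$. By (2),
$$d^2\le\sqrt{\Lambda Q}+\frac Q{\bar r}\le\sqrt{K\Lambda d}+\frac{Kd}{\bar r}.\tag{9}$$
If $d>K/\bar r$, this implies $(d-K/\bar r)^3\le d\,(d-K/\bar r)^2\le K\Lambda$. In either case $d\le(K\Lambda)^{1/3}+K/\bar r$.

**(b)** Suppose $L\to0$ along a sequence of equilibria, with arbitrary values of $\sigma_u$. Then $E[v|p]\to f$ and $W\to V$, and we can write $p=c\hat p$ with $\hat p\to f$. Pass to a subsequence along which $c\to c^*\in[-\infty,\infty]$. We claim that, for every target and every CLT,
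$$\frac xr-\frac{E[v|p]-p}{W}\to0.\tag{10}$$
There are three cases.

1. *$\theta c$ tends to a finite $k\ne1$.* This includes $\theta=0$. By Lemma 2, $N=\{p\}$ eventually, and the left side of (10) is zero.
2. *$\theta c\to1$.* Then $y\to v-f$ and every $\rho_z\to0$. By (1), $x/r\to-(1-\theta)c^*f/V=(1-c^*)f/V$. This is also the limit of $(E[v|p]-p)/W$.
3. *$|\theta c|\to\infty$.* Then $|\rho(y,p)|\to1$, while $|\rho(y,z)|\to\rho(f,z)<1$ for each signal $z$. By the cut property, $z_1=p$ eventually. The remaining terms of (1) are $O(1/|c|)$.

Take the inner product of the market-clearing condition with $f$. Since $\langle u,f\rangle=0$, (10) gives $\langle E[v|p]-p,f\rangle\to0$. Hence $c^*=1$ and $p\to f$.

Every target $\theta\neq1$ therefore falls under case 1. If $m^i(1)=0$, then eventually no trader's demand loads on $s^i$, and $a^i=0$ by (7). This contradicts $p\to f$, because $A_i>0$. $\blacksquare$

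### A.5. Proof of Theorem 3

**Step 1: the lasso.** By Theorem 2(a), $p\to f$ uniformly over equilibria. Let $y=v-p$ and $S=\|y\|^2$, and define $\lambda_0,\dots,\lambda_I$ as in A.4. By Lemma 2, for small $\sigma_u$, traders in group $0$ attach their target only to $p$. Traders in group $i\ge1$ attach $y$ to a single node, which attains $\lambda_i$ by the cut property.

In every group $i$, including group $0$, a trader who uses the variable $z$ therefore demands
$$x=\frac{r\,\langle y,\tilde z\rangle}{S-\lambda_i^2}\,\tilde z,\qquad |\langle y,\tilde z\rangle|=\lambda_i.\tag{11}$$
By (7), $a^i_j\ne0$ implies $\langle y,\tilde s^i_j\rangle=\lambda_i\operatorname{sign}a^i_j$. For all $j$, we have $|\langle y,\tilde s^i_j\rangle|\le\lambda_i$. Since $\langle y,\tilde s^i_j\rangle=\langle v-a\cdot\tilde s,\tilde s^i_j\rangle$, these are the necessary and sufficient conditions for the strictly convex problem (5). Equations (7) and (11) also give the claim about the mass using each signal.

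**Step 2: the penalties.** Write $|a^i|_1=\sum_j|a^i_j|$, with $|a^0|_1=0$. The coefficient of $\tilde p$ in aggregate demand is $-\sigma_u\|p\|/n<0$. By (11), $\langle y,\tilde p\rangle=-\lambda_0<0$. Let $\omega_i$ be group $i$'s share of this coefficient. Then $\omega_i>0$ only if $\lambda_i=\lambda_0$. Adding the absolute coefficients within group $i$ gives
$$\frac{\lambda_i}{S-\lambda_i^2}=\frac{\sigma_uw_i}{n},\qquad w_i=\frac{|a^i|_1+\omega_i\|p\|}{\kappa_i}.\tag{12}$$
The left side increases in $\lambda_i$, so $\omega_i>0$ only if $w_i$ equals $\ell=\min_jw_j$. Therefore
$$w_i=\max\{|a^i|_1/\kappa_i,\ \ell\},\qquad \sum_i\big(\kappa_i\ell-|a^i|_1\big)_+=\|p\|.\tag{13}$$

As a function of $\ell$, the last sum has slope at least $\min_i\kappa_i$ wherever it is positive. So (13) determines $w$ as a Lipschitz function of $(a,\|p\|)$, and $w_i\ge\|p\|/\bar r$. At $(a,\|p\|)=(\beta,\|f\|)$, (13) is the optimality condition for (3). At that point, $\sum_i\kappa_iw_i^2=\Lambda$.

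Next, $\langle y,\tilde u\rangle=n$, so
$$-\lambda_0\|p\|=\langle y,p\rangle=\sum_i\lambda_i|a^i|_1-n^2.$$
Hence $n^2=\sum_i\kappa_i\lambda_iw_i$. Combining this with (12), and setting $G=\sum_i\kappa_iw_i^2(S-\lambda_i^2)$, we obtain
$$n=\sigma_u^{1/3}G^{1/3},\qquad \lambda_i=\sigma_u^{2/3}\,w_i\,(S-\lambda_i^2)\,G^{-1/3}.\tag{14}$$

**Step 3: uniqueness.** The solution $a(\lambda)$ of (5) is Lipschitz in $\lambda\ge0$. Indeed, strong convexity gives a constant $c>0$ such that
$$c\,|a(\lambda)-a(\lambda')|^2\le\sum_i(\lambda_i-\lambda_i')\big(|a^i(\lambda')|_1-|a^i(\lambda)|_1\big).$$
Also $a(0)=\beta$.

Through $p=a(\lambda)\cdot\tilde s-n\tilde u$ and (13), the quantities $S$, $w$ and $G$ are functions of $(n,\lambda)$ that do not involve $\sigma_u$. They are Lipschitz on a small nonnegative box at the origin. At the origin, $S=V$ and $G=V\Lambda>0$. Shrink the box so that $G$ is bounded away from zero on it. For small $\sigma_u$, the right side of (14) then has Lipschitz constant below one on the box.

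Every equilibrium lies in the box for small $\sigma_u$, since $n\le d$ and $\lambda_i\le d$. All equilibria therefore have the same $(n,\lambda)$, and hence the same price. One exists by Theorem 1.

**Step 4: the expansion.** By (14), $n$ has exact order $\sigma_u^{1/3}$ and each $\lambda_i$ has exact order $\sigma_u^{2/3}$. Thus $a-\beta=O(\sigma_u^{2/3})$. The quantities $\|p\|$ and $S$ depend on $n$ only through $n^2$, so $G=V\Lambda+O(\sigma_u^{2/3})$. It follows that
$$n^2=(\sigma_uV\Lambda)^{2/3}+O(\sigma_u^{4/3}).$$
Finally, $d^2=n^2+\|(a-\beta)\cdot\tilde s\|^2$ and $L=d^2-\lambda_0^2$. Both differ from $n^2$ by $O(\sigma_u^{4/3})$. $\blacksquare$

### A.6. Proofs of Corollaries 1 and 2

For Corollary 1, we showed in A.2 that $\Pi\to0$. Theorem 2(b) gives $L\ge\delta$. Applying (8) with $\theta=1$, some type has $\lambda_i\ge\delta/(A+\|f\|)$. By Lemma 1, a return-trained trader of that type earns at least $r^i\lambda_i^2/\sigma_v^2$.

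For Corollary 2, take $\omega_i=1/I$ for $i\ge1$ in (3). Since $A\le(\sigma_v^2+\sigma_\varepsilon^2)^{1/2}$ and $\|f\|\le\sigma_v$, we get $\Lambda=O(1/I)$. Moreover, $\bar r=rI$ and $W\le\min\{\sigma_v^2,\ \sigma_\varepsilon^2/I+d^2\}$. So (4) implies $d^3\le C(I^{-2}+d^2/I)$ for a constant $C$. Either $d^3\le2CI^{-2}$ or $d\le2C/I$. In both cases, $L\le d^2=O(I^{-4/3})$. $\blacksquare$

### A.7. Proof of Theorem 4

Let $y=v-\theta p$, define $\lambda_i$ using this target, and put $\sigma=\|E[v|p]\|=\sigma_v|\rho(v,p)|\le\|f\|$. Since $b\to0$, we have $\|p\|=\sigma+o(1)$ and $\langle v,p\rangle=\sigma^2+o(1)$.

Since $\Pi\to0$, Lemma 1 gives $\lambda_i\le|1-\theta|\,\|p\|+o(1)$. In the other direction, $\lambda_i\ge|\langle y,\tilde p\rangle|\ge|1-\theta|\,\|p\|-b$. Hence $\lambda_i=|1-\theta|\sigma+o(1)$ for every $i$. By (2) and (8),
$$\limsup d^2\le|1-\theta|\,\|f\|\,(A+\|f\|).$$

For $\eta$ small enough, two things therefore hold eventually. First, $y$ has one neighbor in every CLT, by Lemma 2 with $k=1$. Second, $a^i_j$ has the sign of $\beta^i_j$ whenever $\beta^i_j\neq0$. As in Step 1 of A.5, (1) and (7) give $\langle y,\tilde s^i_j\rangle=\lambda_i\operatorname{sign}\beta^i_j$ for all such signals. Thus
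$$\langle y,f\rangle=\sum_i\lambda_iA_i=|1-\theta|A\sigma+o(1).$$
Computing directly,
$$\langle y,f\rangle=\|f\|^2-\theta\langle v,p\rangle=\|f\|^2-\theta\sigma^2+o(1).$$
Every limit point of $\sigma$ solves the stated quadratic. Since $\theta>0$, that quadratic has exactly one nonnegative root. $\blacksquare$

### A.8. Proof of Theorem 5

Let $y$ be the vector of returns, $o$ the vector of a trader's observed variables, and $P$ the precision matrix of her tree distribution. Her optimal portfolio is $x=-rP_{yo}\,o$. An off-diagonal entry of $P$ equals $-\rho/((1-\rho^2)\|z\|\|z'\|)$ on an edge $\{z,z'\}$ with correlation $\rho$, and is zero elsewhere. Let $N_k$ be the set of observed neighbors of $y_k$. Then
$$x_k=r\sum_{z\in N_k}\frac{E[y_k|z]}{\operatorname{Var}(y_k|z)},\qquad \langle x_k,y_k\rangle=r\sum_{z\in N_k}\frac{\rho(y_k,z)^2}{1-\rho(y_k,z)^2}.\tag{15}$$

Apply the cut property to the split between returns and observed variables. It shows that her total expected profit is at least $r\rho^2/(1-\rho^2)$ for every correlation $\rho$ between a return and a variable she observes. Let $\lambda_{ik}=\max_z|\langle y_k,\tilde z\rangle|$ over type $i$'s observed variables, and let $W_k=\operatorname{Var}(v_k|p_k)$. The maximizing $z$ satisfies $\operatorname{Var}(y_k|z)\le W_k$. For a trader of type $i$, therefore,
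$$\sum_l\langle x_l,y_l\rangle\ \ge\ \frac{r^i\lambda_{ik}^2}{W_k}\qquad\text{for every }k.\tag{16}$$

**The bound.** Put $d_k=\|p_k-f_k\|$ and $d^2=\sum_kd_k^2$. In equilibrium, total expected profit is $\Pi=\sum_k\langle u_k,f_k-p_k\rangle\le\sigma_ud$. By (16), $Q_k=\sum_ir^i\lambda_{ik}^2\le W_k\Pi$.

The derivation of (8) and of the first inequality in (9) applies to each asset. It gives $d_k^2\le\sqrt{\Lambda_kQ_k}+Q_k/\bar r$. Summing over $k$ and using Cauchy–Schwarz,
$$d^2\le\sqrt{\sigma_uW\Lambda d}+\frac{\sigma_uWd}{\bar r}.$$
The bound follows as in A.4.

**Existence.** Repeat A.3 on $H^M$, where $H$ is now spanned by all signals and all supplies. Use a unit vector $e_k$ for each price node. Demands remain continuous because $\operatorname{Var}(v_k|s)>0$.

On the sphere $d=T$, some $k$ has $d_k^2\ge T^2/M$, and $p_k\ne0$ if $T$ is large. By (2), $\lambda_{ik}^2\ge T^2/M-\|f_k\|^2$ for every $i$. By (16), total profit grows quadratically in $T$, so it exceeds $\sigma_uT$ for large $T$. The fixed point therefore satisfies $u\in X(p)$.

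If $p_k=0$, then (15) gives $\langle x_k,v_k\rangle>0$ unless $x_k=0$. This is incompatible with clearing market $k$, since $u_k\ne0$ and $\langle u_k,v_k\rangle=0$. Hence every $p_k$ is nonzero, and $p$ is an equilibrium price. $\blacksquare$
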